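# A Tight No-Free-Lunch Theorem for Learning Quantum Dynamics from Entangled Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Entangled training states are expected to reduce the amount of data that a quantum learner needs. For predicting a rank-one projective measurement after an unknown $n$-qubit unitary, Wang et al. proved a no-free-lunch (NFL) lower bound. It suggests that Schmidt rank $r$ is harmful when measurements are scarce, but shrinks the training set $r$-fold when they are plentiful. We determine the optimal error of this task up to constant factors and show that the beneficial regime does not exist. With $N$ training states and $m$ measurements per state, there is a sharp threshold at $N=(1\pm o(1))2^{n+1}$, independent of $r$. Below it the error is $\Theta(4^{-n})$, even for $m=\infty$. Above it the error is $\Theta(\min\{4^{-n},r/(Nm)\})$. We prove the corresponding law for projectors of every rank. We also give matching bounds for arbitrary observables, including the optimal query complexity under nonadaptive measurements with any number of outcomes.**

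## INTRODUCTION

A basic problem in quantum machine learning is to predict the behaviour of an unknown evolution from its action on a few inputs. Quantum NFL theorems limit how well this can be done on average [2,3]. When the learner has the exact output states, entangling the inputs with a reference system divides the required number of inputs by their Schmidt rank [3,4].

An experiment, however, returns finitely many measurement outcomes. Wang, Du, Tu, Luo, Yuan and Tao [1] studied this situation for a rank-one projector. At fixed relative accuracy, their main theorem bounds the average prediction error below by

$$
\Omega\!\left(4^{-n}\Big(1-\frac{N\min\{m/(2^nrc_1),\;rn\}}{2^nc_2}\Big)\right),\tag{1}
$$

where $c_1,c_2$ are constants. The two entries of the minimum move in opposite directions with $r$, and this was interpreted as a transition in the role of entanglement. In particular, a single state of full Schmidt rank would suffice for large $m$. No learner attaining (1) was given, and (1) says nothing once it becomes negative.

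Here we replace (1) by matching upper and lower bounds. The necessary number of training states is larger than (1) indicates by a factor of order $rn$, which can be exponential in $n$. We locate its leading constant, and we find the optimal error beyond that point for every $m$. The proof uses the true measurement statistics and makes no assumption on the training error. We then treat arbitrary observables and general measurements. For these, the bound of Ref. [1] contains a packing number whose evaluation was left open, whereas our bounds are explicit in the spectrum.

## RESULTS

Let $d=2^n\ge4$, let $U$ be a Haar-random unitary on $\mathcal H_{\mathcal X}=\mathbb C^d$, and let $O$ be a known observable. The learner receives descriptions of $N$ random states $|\psi_j\rangle\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal R}$ of Schmidt rank $r$, drawn as in Ref. [1]. The label $o_j$ is the mean of $m$ measurements of $O$ on $(U\otimes I)|\psi_j\rangle$. The learner returns a unitary $V$, whose prediction error is

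$$
R_U(V)=\int \mathrm d\psi\,\big(\langle\psi|U^\dagger OU|\psi\rangle-\langle\psi|V^\dagger OV|\psi\rangle\big)^2 .
$$

We write $R^*$ for the infimum of $\mathbb E R_U(V)$ over all learners. Formal statements and proofs are in Supplementary Notes 3–5.

**Theorem 1** (Tight NFL theorem for projective measurements, informal). *Let $O$ be a projector of rank $1\le k\le d/2$, put $D=2k(d-k)$, and fix $\eta\in(0,1)$. For all $r$ and $m$,*

$$
R^*=\begin{cases}\Theta\big(k/d^2\big), & N\le(1-\eta)D,\\[2pt]
\Theta\big(\min\{k/d^2,\;k^2r/(Nm)\}\big), & N\ge(1+\eta)D+3,\end{cases}
$$

*with constants depending only on $\eta$.*

The setting of (1) is $k=1$, where $D=2d-2$ and a blind guess has error of order $d^{-2}$. Below the threshold, no amount of entanglement or measurement improves on guessing by more than a constant factor. Above it, reaching error $\delta/d^2$ for small $\delta$ takes $Nm=\Theta(d^2r/\delta)$ queries. Entanglement therefore leaves the sample threshold unchanged and multiplies the query complexity by $r$. The lower bound (1) follows from ours up to constants, but its decrease with $r$ does not reflect the optimal error.

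*Remark.* (i) The formal theorem allows any distribution of Schmidt coefficients. For fixed coefficients, $r$ is replaced by $(\operatorname{Tr}\sigma^2-1/d)^{-1}$, where $\sigma$ is the reduced input state. (ii) Pauli observables correspond to $k=d/2$ and have threshold $d^2/2$.

For a general observable, subtract a median eigenvalue and order the resulting eigenvalues so that $|a_1|\ge\dots\ge|a_d|$. Let $O^\circ$ be the traceless part of $O$, let $\|\cdot\|$ be the Frobenius norm, and define

$$
Q=\frac{Nm}{d^2r},\qquad \Phi(\theta)=\sum_i\min\{a_i^2,\theta\},\qquad \operatorname{tail}(x)=\sum_{i>x}a_i^2 .
$$

**Theorem 2** (Arbitrary observables, informal). *Model the shot noise as Gaussian, as in Ref. [1], and put $\theta=\|O^\circ\|^2/Q$. There are absolute constants $c,C>0$ such that, for all $O,N,m,r$,*

$$
c\big[\Phi(\theta)+\operatorname{tail}(CN/d)\big]\le d^2R^*\le C\big[\Phi(\theta)+\operatorname{tail}(cN/d)\big].
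$$

The first term is the price of finitely many measurements and grows with $r$. The second is the price of finitely many states and does not involve $r$.

Finally, let the learner read out $\mathcal X$ with positive operator-valued measures (POVMs) of its choice, each with at most $\ell\ge2$ outcomes and chosen nonadaptively. Define

$$
\Psi_\ell(Q)=\min_{x\in\mathcal W_\ell}\sum_i\frac{a_i^2}{1+Qx_i},\qquad \mathcal W_\ell=\Big\{x\in[0,1]^d:\sum_ix_i\le\ell\Big\}.
$$

**Theorem 3** (Generic measurements, informal). *For every $O$ and $\ell$ we have $d^2R^*=\Omega(\Psi_\ell(Q))$. This is attained up to a constant factor whenever $m\le dr$.*

The lower bound depends on $N$ and $m$ only through $Nm$, so Theorem 3 determines the optimal error for every query budget. For a projector of rank $k$ it gives $\Psi_\ell(Q)=k/(1+Q\min\{1,\ell/k\})$, so additional outcomes help only until $\ell\approx k$. For $k=1$ and $\ell=d$, Theorem 2 of Ref. [1] requires $\Omega(dr)$ queries for constant relative error, while the correct order is $d^2r$.

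## DISCUSSION

In the protocol of Ref. [1], the optimal error undergoes a transition in the number of training states, located at the dimension of the set of targets. Entanglement only rescales the number of measurements.

Several questions remain. Theorem 1 does not give a matching rate inside the window $N\approx D$, and our learners are not computationally efficient. Adaptive protocols and measurements of the reference system are outside our model. For POVMs with many outcomes and $m\gg dr$, we determine neither the error nor the sample threshold. That regime approaches full knowledge of the output states, where entangled or mixed inputs do save samples [3,4].

## METHODS

**Proof sketch.** The argument has three parts.

Part (I) treats finitely many measurements. Integration by parts on the unitary group bounds the error on each eigenvector of $U^\dagger OU$ in terms of its Fisher information. One measurement supplies $O(1/r)$ information about each eigenvector, and $O(\ell/r)$ in total.

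Part (II) treats finitely many states. Exact labels carry infinite mutual information, so Fano's method does not apply. We round the labels and draw a second target from the posterior. The entropy of the rounded labels diverges at the same logarithmic rate at which the probability of a collision vanishes. The two effects cancel, and what remains forces the two targets to be far apart.

Part (III) constructs learners by selecting from a finite net. All three parts use the log-concavity of the exact label, which holds for every Schmidt spectrum.

**Intuitive explanation.** For $k=1$, each label is one real equation in $2d-2$ unknowns, whatever $r$ is. Its signal is about $1/(d\sqrt r)$ and its noise is about $1/\sqrt{dm}$. Increasing $r$ weakens the equations without adding any. The simulations in Ref. [1] use only $d$ orthogonal targets. Such a target is specified by $n$ bits, so this count does not apply to them.

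---

# Supplementary Note

**Roadmap.** Note 1 collects tools and discusses related work. Note 2 specifies the problem. Notes 3, 4 and 5 prove Theorems 1, 2 and 3.

## 1. Preliminaries

### A. Notation

For Hermitian matrices, $\langle X,G\rangle=\operatorname{Tr}(XG)$ and $G^\circ=G-\operatorname{Tr}(G)I/d$. The norm $\|\cdot\|$ is Frobenius or Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a subscript such as $C_\eta$ indicates a dependence. The *orbit* of $O$ is the set of matrices $V^\dagger OV$ with $V$ unitary. An *$\epsilon$-net* is a maximal $\epsilon$-separated subset of the orbit.

### B. Haar integration and log-concavity

**Lemma 1.** *Let $\sigma=W\Lambda W^\dagger$, where $\Lambda$ is a fixed diagonal state and $W$ is Haar random. Put $\kappa=\operatorname{Tr}\Lambda^2-1/d$. For Hermitian $G$, the variable $Z=\operatorname{Tr}(\sigma G)$ has mean $\operatorname{Tr}G/d$ and variance $s^2=\kappa\|G^\circ\|^2/(d^2-1)$. Moreover, for $q\ge1$:*

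1. *if $s>0$, then $Z$ has a density bounded by $1/s$;*
2. *$\|Z-\mathbb EZ\|_{L^q}\le Cqs$;*
3. *if $G\succeq0$, then $\|Z\|_{L^q}\le Cq\operatorname{Tr}G/d$.*

*Proof.* The mean and variance are the standard first two Haar moments.

If $G$ has simple spectrum, the eigenvalues of the leading principal submatrices of $W^\dagger GW$ are jointly uniform on a convex polytope, the Gelfand–Tsetlin polytope [15]. Each diagonal entry is the difference of the traces of two consecutive submatrices. Hence $Z=\sum_i\Lambda_{ii}(W^\dagger GW)_{ii}$ is an affine image of this uniform law, and it is log-concave by Prékopa's theorem. Weak limits preserve log-concavity, so this holds for every $G$.

Claims 1 and 2 hold for every real log-concave variable of variance $s^2$ [16]. Claim 3 follows because $s\le\operatorname{Tr}G/d$ when $G\succeq0$. ∎

### C. Geometry of orbits

**Lemma 2.** *(a) For a projector of rank $k\le d/2$, let $v(t)$ be the invariant probability of a ball of radius $t$ in the orbit. Then $v(t\sqrt{2k})\le(3t)^D$. For $u\ge1$, an $\epsilon$-net has at most $(3u)^D$ points within distance $u\epsilon$ of any one of its points.*

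*(b) For any $O$ and $k\ge1$, let $\gamma_k$ be the distance from $O$ to the matrices of rank at most $k$. If $\epsilon\ge4\gamma_k$, the same count is at most $(2u)^{Ckd}$.*

*Proof.* (a) The squared distance between a fixed projector and a random one is $2\sum_{i\le k}x_i$, where the $x_i$ are the squared sines of the principal angles. Their density on $[0,1]^k$ is proportional to $\prod_ix_i^{d-2k}\prod_{i<h}(x_i-x_h)^2$. For $t\le\sqrt2$, the resulting volume is [17]

$$
v(t)=\frac{(t^2/2)^{D/2}}{(D/2)!}\prod_{i=1}^k\frac{(d-i)!}{(k-i)!}\le\Big(\frac{et^2}{k}\Big)^{D/2}.
$$

The density is homogeneous of degree $D/2-k$. Substituting $x=t^2x'$ therefore shows that $v(t)/t^D$ is nonincreasing. The displayed inequality thus holds for all $t$, which proves the first claim. Comparing volumes bounds the count by $v((u+\frac12)\epsilon)/v(\epsilon/2)\le(2u+1)^D$.

(b) Replace each net point by a matrix of rank at most $k$ within distance $\epsilon/4$, and subtract the replacement of the centre. The results have rank at most $2k$, have norm at most $2u\epsilon$, and are $\epsilon/2$-separated.

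By Ref. [10, Lemma 3.1], the real $p\times p$ matrices of rank at most $b$ and unit norm are covered by $(9/t)^{(2p+1)b}$ balls of radius $t\le 1$. Apply this with $p=2d$ and $b=4k$, and discretize the norm. Our matrices are then covered by $(Cu)^{Ckd}$ balls of radius $\epsilon/5$, each containing at most one of them. Enlarging the constant in the exponent finishes the proof. ∎

### D. Related work

**Quantum NFL theorems.** References [2–5] assume exact output states or exact expectation values. The closest result with finitely many measurements is Ref. [1]. Favre, Angrisani and Holmes [6] find a purity penalty when comparing risks between input ensembles, which is related to the role of $\kappa$ here.

**Tomography and matrix recovery.** Lower bounds for state tomography with few outcomes appear in Refs. [7,8]. They concern the total number of copies. Huang, Li and Needell [9] obtain optimal rates for Poisson phase retrieval, which is the Poisson counterpart of the case $k=r=1$, $N\ge Cd$ of Theorem 1. The upper bound in Theorem 2 has the form of the oracle bounds of Candès and Plan [10]. Those rely on a restricted isometry property that we do not assume, and our lower bound holds separately for every spectrum. Thresholds at the dimension are familiar from compressed sensing [11].

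**Techniques.** Lemma 3 is a form of the van Trees inequality [12], which was recently applied to low-rank tomography in Ref. [13]. Posterior sampling is used for noisy compressed sensing in Ref. [14]. The learner in Lemma 6 combines the median-of-means tournaments of Lugosi and Mendelson [18] with Birgé's selection rule [19]. Log-concavity of the kind used in Lemma 1 goes back to Okounkov [20].

## 2. Problem setup

Write $A=U^\dagger OU$ and $B=V^\dagger OV$. Since $A-B$ is traceless, $R_U(V)=\|A-B\|^2/(d(d+1))$. We therefore study

$$
\mathcal E=d(d+1)R^*=\inf\mathbb E\|A-B\|^2 .
$$

**Construction rule.** The training states are independent and identically distributed. Each has two independent Haar-random Schmidt frames and an independent vector $\lambda$ of Schmidt weights, whose law is arbitrary.

Only the reduced states $\sigma_j$ on $\mathcal X$ affect the outcomes. Put $\kappa_j=\operatorname{Tr}\sigma_j^2-1/d$ and

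$$
r_-=\frac1{\mathbb E\kappa_j},\qquad r_+=\mathbb E\frac1{\kappa_j},\qquad Q_\pm=\frac{Nm}{d^2r_\pm}.
$$

Then $1\le r_-\le r_+$, and $r_-=r_+$ when $\lambda$ is fixed. Our upper bounds are trivial when $r_+=\infty$.

In Ref. [1], $\lambda$ is uniform on the simplex with $r$ vertices. In that case

$$
r/2\le r_-\le r_+\le75r.\tag{2}
$$

The first inequality follows from $\mathbb E\operatorname{Tr}\sigma^2=2/(r+1)$. For the last, if $r\le3$ then $\kappa\ge1/r-1/d\ge1/12$. If $r\ge4$, note that $\sqrt\kappa$ is at least the distance from $\lambda$ to the centre of the simplex. The simplex has volume $\sqrt r/(r-1)!$, so comparison with a ball gives $\mathbb P(\sqrt\kappa\le t)\le(5\sqrt r\,t)^{r-1}$. Integrating yields $r_+\le25r(r-1)/(r-3)\le75r$. By (2), the formal theorems below imply Theorems 1–3.

**Linear form of the data.** When $\kappa_j>0$, set

$$
X_j=\sqrt{\frac{d^2-1}{\kappa_j}}\;\sigma_j^\circ,\qquad y_j=\sqrt{\frac{d^2-1}{\kappa_j}}\Big(o_j-\frac{\operatorname{Tr}O}{d}\Big)=\langle X_j,A\rangle+\xi_j .
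$$

The noise $\xi_j$ has mean zero given $\sigma_j$ and $U$. Condition on the Schmidt weights and let $G\neq0$ be traceless. By Lemma 1,

$$
\langle X_j,G\rangle\ \text{has mean }0,\ \text{variance }\|G\|^2,\ \text{density}\le\|G\|^{-1},\ L^q\text{ norm}\le Cq\|G\|.\tag{3}
$$

**Normalization of the observable.** Adding a multiple of $I$ to $O$ does not change the problem. We assume that $O$ is not scalar and shift its $(d/2)$-th smallest eigenvalue to zero. Thus $O=\sum_ia_i|i\rangle\langle i|$ with $|a_1|\ge\dots\ge|a_d|=0$. At least $d/2$ eigenvalues are nonpositive, and at least $d/2$ are nonnegative. Projectors of rank at most $d/2$ already have this form.

## 3. Tight NFL theorem for projective measurements (Theorem 1)

### A. Reduction to five estimates

The first four estimates hold for every observable and are used again in Notes 4 and 5.

Let $\mathcal T_i$ be the set of matrices $T=\omega|h\rangle\langle i|-\bar\omega|i\rangle\langle h|$ with $h>i$ and $\omega\in\{1,\sqrt{-1}\}$. Write $\partial_Tf(U)=\frac{\mathrm d}{\mathrm dt}f(e^{-tT}U)|_{t=0}$. Suppose that the data $Y$, including the learner's randomness, have a likelihood $p_U(y)$ that is smooth in $U$. With $\phi_i=U^\dagger|i\rangle$, define

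$$
J_i=\sum_{T\in\mathcal T_i}\mathbb E\big(\partial_T\log p_U(Y)\big)^2,\qquad L_i=\mathbb E\|(B-A)\phi_i\|^2 .
$$

Note that $\mathbb E\|A-B\|^2=\sum_iL_i$.

**Lemma 3** (Error on one eigenvector). *For every estimator $B$ in the orbit and every $i\le d/4$,*

$$
L_i\ge\frac{a_i^2}{20(1+J_i/d^2)} .
$$

**Lemma 4** (Information in the outcomes). *Suppose each of the $Nm$ measurements is a POVM on $\mathcal X$ with at most $\ell$ outcomes. It may depend on the training states but not on other outcomes. Then there is $x\in\mathcal W_\ell$ with $J_i\le Cd^2Q_-x_i$ for all $i$.*

**Lemma 5** (Exact labels). *Let $A$ have any law on the orbit, independent of the training states. Suppose that for some $A_0$ in the orbit, some $s>0$ and some integer $K>N$,*

$$
\mathbb E\|A-A_0\|^2\le s^2,\qquad \mathbb P(\|A-G\|\le ts)\le(3t)^K
$$

*for all $t>0$ and all $G$ in the orbit. Then every estimator based on $(\sigma_j,\operatorname{Tr}(\sigma_jA))_{j\le N}$ has mean squared error at least $c^{K/(K-N)}s^2$.*

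**Lemma 6** (A general learner). *Let $O$ be any Hermitian matrix, not necessarily shifted, and fix $U$. Suppose the pairs $(\sigma_j,o_j)$ are independent, with*

$$
\mathbb E[o_j\mid\sigma_j]=\operatorname{Tr}(\sigma_jA),\qquad \operatorname{Var}(o_j\mid\sigma_j)\le\operatorname{Tr}(\sigma_jF)/m,
$$

*where $F\succeq0$ and $\operatorname{Tr}F\le\nu$ for a known $\nu>0$. There is an absolute constant $C_0\ge1$ such that, if $k\ge1$ and $N\ge C_0kd$, some estimator in the orbit satisfies*

$$
\mathbb E\|A-B\|^2\le C(\gamma_k^2+k\nu/Q_+).
$$

*The estimator does not depend on $U$ or $F$.*

**Lemma 7** (A learner near the threshold). *Let $O$ be a projector of rank $k\le d/2$. If $N\ge(1+\eta)D+3$ and $m\ge d$, then $\mathcal E\le C_\eta kdr_+/m$.*

**Theorem 4** (Formal statement of Theorem 1). *Let $O$ be a projector of rank $1\le k\le d/2$, let $mo_j$ be binomial with parameters $m$ and $\operatorname{Tr}(\sigma_jA)$, and let $\eta\in(0,1)$.*

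1. *For all $N$ and $m$, $\ \mathcal E\ge c\min\{k,k^2/Q_-\}$.*
2. *If $N\le(1-\eta)D$, then $\mathcal E\ge c^{1/\eta}k$, even with exact labels.*
3. *Always $\mathcal E\le2k$. If $N\ge(1+\eta)D+3$, then $\mathcal E\le C_\eta k^2/Q_+$.*

### B. Proof of Theorem 4

For claim 1, reveal every individual outcome and apply Lemmas 3 and 4 with $\ell=2$. Put $k'=\min\{k,d/4\}\ge k/2$. By convexity,

$$
\mathbb E\|A-B\|^2\ge c\sum_{i\le k'}\frac1{1+Q_-x_i}\ge\frac{ck'}{1+2Q_-/k'} .
$$

For claim 2, a learner with exact labels can simulate binomial ones. Any two points of the orbit have squared distance at most $2k$. By Lemma 2(a), Lemma 5 applies to the Haar law with $s^2=2k$ and $K=D$.

For claim 3, the bound $2k$ was just noted. If $N\ge C_0kd$, apply Lemma 6 with $F=A$, $\nu=k$ and $\gamma_k=0$. If $N<C_0kd$ and $m\ge d$, apply Lemma 7 and use $kdr_+/m\le C_0k^2/Q_+$. If $N<C_0kd$ and $m<d$, then $Q_+\le C_0k$, so $2k\le2C_0k^2/Q_+$. ∎

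### C. Proof of Lemma 3: integration by parts

Assume $a_i>0$, since the negative case is symmetric and the zero case is trivial. Let $\Pi$ project onto the eigenspaces of $B$ with nonpositive eigenvalues, so that $\operatorname{Tr}\Pi\ge d/2$. Put $\Pi_{ih}=\langle\phi_i|\Pi|\phi_h\rangle$ and $f=\Pi_{ii}$. Since $A\phi_i=a_i\phi_i$, we have $L_i\ge a_i^2\,\mathbb Ef$.

Fix the data, and hence $\Pi$. The flow generated by $T$ sends $\phi_i$ to $\cos t\,\phi_i+\omega\sin t\,\phi_h$. Therefore $\partial_Tf=2\operatorname{Re}(\omega\Pi_{ih})$ and $\partial_T^2f=2(\Pi_{hh}-f)$. Summing over $\mathcal T_i$ gives

$$
\sum_T(\partial_Tf)^2=4\sum_{h>i}|\Pi_{ih}|^2\le4f,\qquad \sum_T\partial_T^2f=4\sum_{h\ge i}(\Pi_{hh}-f)\ge d-4df .
$$

The last step uses $\sum_{h\ge i}\Pi_{hh}\ge d/2-(i-1)\ge d/4$.

By Haar invariance, $\int\partial_T(p_U(y)\,\partial_Tf)\,\mathrm dU=0$ for each $y$. Also, $\partial_Tp_U(y)=0$ wherever $p_U(y)=0$. Integrating over $y$ and applying Cauchy–Schwarz yields

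$$
d-4d\,\mathbb Ef\le-\sum_T\mathbb E\big[\partial_Tf\;\partial_T\log p_U\big]\le2\sqrt{J_i\,\mathbb Ef}.
$$

Since $\mathbb Ef\le1$, we obtain $d\le\sqrt{\mathbb Ef}\,(4d+2\sqrt{J_i})\le\sqrt{20(d^2+J_i)\,\mathbb Ef}$. ∎

### D. Proof of Lemma 4: bounding the Fisher information

Condition on the training states and the POVMs. Given $U$, the outcomes are independent, so their Fisher informations add. Consider one measurement. Its state $\rho=U\sigma U^\dagger$ is distributed as in Lemma 1.

For a nonzero POVM element $M$, put

$$
p=\operatorname{Tr}(\rho M),\qquad \bar p=\frac{\operatorname{Tr}M}d,\qquad w=\frac{\|M\|_{\rm op}}{\operatorname{Tr}M}\le1,\qquad g_i=M_{ii}+\bar p .
$$

We claim that

$$
\sum_{T\in\mathcal T_i}\mathbb E\frac{(\partial_Tp)^2}{p}\le C\kappa wg_i .\tag{4}
$$

Here $\partial_Tp=\operatorname{Tr}(\rho[T,M])$, and $[T,M]$ is Hermitian and traceless. We will use $\sum_T(M_{ii}+M_{hh})\le2dg_i$.

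First consider the event $p\ge\bar p/2$. We have

$$
\|[T,M]\|^2\le4\|MT\|^2\le4\|M\|_{\rm op}(M_{ii}+M_{hh}).
$$

By the variance formula, this event contributes at most

$$
\frac2{\bar p}\cdot\frac{\kappa}{d^2-1}\cdot8d\|M\|_{\rm op}\,g_i\le C\kappa wg_i .
$$

Next consider the event $p<\bar p/2$. Since $\operatorname{Var}(p)/\bar p^2\le C\kappa w$, the fourth moment bound in Lemma 1 shows that it has probability at most $C(\kappa w)^2$. Pointwise, Cauchy–Schwarz gives

$$
(\partial_Tp)^2\le4|\operatorname{Tr}(\rho TM)|^2\le4p\operatorname{Tr}(\rho TMT^\dagger).
$$

The matrix $G=\sum_TTMT^\dagger$ is positive semidefinite with trace at most $2dg_i$, so $\|\operatorname{Tr}(\rho G)\|_{L^2}\le Cg_i$. A second application of Cauchy–Schwarz bounds the contribution of this event by $C\kappa wg_i$. This proves (4).

Now sum over the elements $M_z$ and put $x_i=\frac12\sum_zw_zg_{z,i}$. Since $\sum_zg_{z,i}=2$, we have $x_i\le1$. Since $\sum_ig_{z,i}=2\operatorname{Tr}M_z$, we have $\sum_ix_i=\sum_z\|M_z\|_{\rm op}\le\ell$. One measurement thus contributes at most $C\kappa x_i$, with $x\in\mathcal W_\ell$.

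Finally, sum over the measurements and average over the training states and POVMs. The weights $\kappa$ have expected total $Nm/r_-=d^2Q_-$, and $\mathcal W_\ell$ is convex. ∎

### E. Proof of Lemma 5: resampling from the posterior

Condition on the Schmidt weights. A state with $\kappa_j=0$ has a constant label, so replacing it by a random product state only helps the learner. We may therefore assume that all $\kappa_j>0$.

For $\delta\in\{1,\frac12,\frac14,\dots\}$, define the rounded labels

$$
Y_j=\big\lfloor\langle X_j,A-A_0\rangle/(\delta s)\big\rfloor .
$$

By (3), $\mathbb E|Y_j|\le2/\delta$. Comparison with a two-sided geometric law bounds the entropy of $Y_j$ by $\log(C/\delta)$. Writing $P_X(y)=\mathbb P(Y=y\mid X)$, we get

$$
-\mathbb E\log P_X(Y)=H(Y\mid X)\le N\log(C/\delta).\tag{5}
$$

Given $(X,Y)$, draw $A'$ from the posterior, independently of $A$. Put $\Delta=\|A-A'\|/s$ and $b=(K-N)/2\ge\frac12$. Let $\mathbb E_\otimes$ denote expectation when $X,A,A'$ are instead independent with the same marginals. The true law has density $\mathbf 1\{Y(A)=Y(A')\}/P_X(Y(A))$ with respect to this product law.

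For fixed $A\ne A'$, a collision $Y(A)=Y(A')$ requires $|\langle X_j,A-A'\rangle|<\delta s$ for every $j$. By (3), this has probability at most $(2\delta/\Delta)^N$. The small-ball hypothesis gives

$$
\mathbb E_\otimes\Delta^{-(K-b)}\le3^KK/b\le6^K .
$$

Since $N+b=K-b$, it follows that

$$
\mathbb E\big[P_X(Y)\Delta^{-b}\big]=\mathbb E_\otimes\big[\mathbf 1\{Y(A)=Y(A')\}\Delta^{-b}\big]\le(2\delta)^N6^K .
$$

Take logarithms, apply Jensen's inequality and use (5):

$$
-b\,\mathbb E\log\Delta\le N\log(2\delta)+K\log6+N\log(C/\delta)\le CK .
$$

The rounding width has cancelled. Applying Jensen's inequality again gives

$$
\mathbb E\big\|A-\mathbb E[A\mid X,Y]\big\|^2=\tfrac12s^2\,\mathbb E\Delta^2\ge\tfrac12s^2e^{-2CK/b}\ge c^{K/(K-N)}s^2 .
$$

As $\delta\downarrow0$, the $\sigma$-fields generated by $(X,Y)$ increase to that of the exact data. Martingale convergence transfers the bound to the posterior mean given the exact data, which is the optimal estimator. ∎

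### F. Proof of Lemma 6: a tournament on a net

Put $\epsilon^2=16\gamma_k^2+k\nu/Q_+$ and take an $\epsilon$-net. Let $B_*$ be a net point within $\epsilon$ of $A$. By Lemma 2(b), at most $(2u)^K$ net points lie within $u\epsilon$ of $B_*$ for $u\ge1$, where $K=\lceil Ckd\rceil$. Form $24K$ disjoint blocks of $q=\lfloor N/(24K)\rfloor$ samples. For large enough $C_0$ we have $q\ge N/(48K)$.

Say that $B'$ *challenges* $B$ if, on at least half of the blocks, $\sum_j(y_j-\langle X_j,B'\rangle)^2$ is no larger than the same sum for $B$. Let $\varrho(B)$ be the largest distance from $B$ to a net point that challenges it. The learner outputs a net point $\hat B$ minimizing $\varrho$. Of any two points, one challenges the other, so

$$
\|\hat B-B_*\|\le\max\{\varrho(\hat B),\varrho(B_*)\}=\varrho(B_*).
$$

Fix a net point $B$ at distance $\Delta=u\epsilon>0$ from $B_*$. Put

$$
z_j=\langle X_j,B-B_*\rangle,\qquad e_j=\xi_j+\langle X_j,A-B_*\rangle .\tag{6}
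$$

Let a bar denote an average over one block. Then $B$ does no worse than $B_*$ on that block exactly when $\overline{z^2}\le2\overline{ze}$.

Conditioning on the Schmidt weights and using Lemma 1 with Cauchy–Schwarz, we find

$$
\mathbb E[z_j^2\xi_j^2]\le\mathbb E\Big[\frac{d^2}{m\kappa_j}z_j^2\operatorname{Tr}(\sigma_jF)\Big]\le\frac{Cd\nu r_+}{m}\Delta^2\le Cq\epsilon^2\Delta^2 .
$$

The variables $z_j\xi_j$ are independent and centred. Also $\mathbb E|z_j\langle X_j,A-B_*\rangle|\le\epsilon\Delta$ by (3). Hence $\mathbb E|\overline{ze}|\le C\epsilon\Delta$, and Markov's inequality gives

$$
\mathbb P(2\overline{ze}\ge t^2\Delta^2)\le C/(ut^2).
$$

If $\overline{z^2}\le t^2\Delta^2$, then at least half of the $|z_j|$ in the block are at most $2t\Delta$. By (3) and Markov's inequality, this has probability at most $8t$.

Take $t=u^{-1/3}$. Then $B$ does no worse on a given block with probability at most $Cu^{-1/3}$. The blocks are independent, so $B$ challenges $B_*$ with probability at most $2^{24K}(Cu^{-1/3})^{12K}\le(C/u)^{4K}$. A union bound over dyadic shells gives, for $u\ge1$,

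$$
\mathbb P(\varrho(B_*)\ge u\epsilon)\le\sum_{p\ge0}(2^{p+2}u)^K\Big(\frac{C}{2^pu}\Big)^{4K}\le2\Big(\frac Cu\Big)^{3K}.
$$

Integrating gives $\mathbb E\varrho(B_*)^2\le C\epsilon^2$, and hence $\mathbb E\|\hat B-A\|^2\le C\epsilon^2$. ∎

### G. Proof of Lemma 7: least squares near the threshold

Fix $U$ and condition on the Schmidt weights. Put $\epsilon^2=\frac{kd}{Nm}\sum_j\kappa_j^{-1}$. Let $\hat B$ minimize $\sum_j(y_j-\langle X_j,B\rangle)^2$ over an $\epsilon$-net. Choose $B_*$ as before and use the notation (6).

Write $p_j=\operatorname{Tr}(\sigma_jA)$. Given $\sigma_j$, Bernstein's inequality bounds the $L^q$ norm of $o_j-p_j$ by $C_q(\sqrt{p_j/m}+1/m)$. Lemma 1 gives $\|p_j\|_{L^q}\le Cqk/d$, and $m\ge d$ gives $1/m\le\sqrt{k/(dm)}$. Hence $\|\xi_j\|_{L^q}^2\le C_qkd/(m\kappa_j)$. By (3) and Minkowski's inequality, the variable

$$
\Gamma=\|e\|/(\epsilon\sqrt N)
$$

satisfies $\|\Gamma\|_{L^q}\le C_q$ for every $q\ge2$.

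A net point $B$ can be selected only if $\|z\|\le2\|e\|$. If $\|B-B_*\|=\Delta$, then $z\in\mathbb R^N$ has density at most $\Delta^{-N}$. A Euclidean ball of radius $R\sqrt N$ has volume at most $(5R)^N$, so

$$
\mathbb P(\|z\|\le2t\epsilon\sqrt N)\le(10t\epsilon/\Delta)^N .
$$

Put $g=N-D$, so that $g\ge3$ and $N\le2g/\eta$. Lemma 2(a) and a union bound over shells give, for $u\ge1$,

$$
\begin{aligned}
\mathbb P(\|\hat B-B_*\|\ge u\epsilon)&\le\mathbb P(\Gamma>t)+\sum_{p\ge0}(6\cdot2^pu)^D\Big(\frac{10t}{2^pu}\Big)^N\\
&\le C_qt^{-q}+2(60t)^Nu^{-g}.
\end{aligned}
$$

Choose $t=u^{\eta/8}$ and $q=24/\eta$. The right side is then at most $C_\eta u^{-3}+2(60^{2/\eta}u^{-3/4})^g$. Once $u\ge60^{3/\eta}$, this is at most $C_\eta u^{-9/4}$. Integrating gives a conditional mean squared error of at most $C_\eta\epsilon^2$. Averaging over the weights gives $\mathbb E\epsilon^2=kdr_+/m$. ∎

## 4. Tight NFL theorem for arbitrary observables (Theorem 2)

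In this note, $o_j$ equals $\operatorname{Tr}(\sigma_jA)$ plus independent Gaussian noise of variance $\|O^\circ\|^2/(dm)$. This is the analogue of Assumption 1 in Ref. [1]. Some such model is needed for the lower bound. With incommensurate eigenvalues, an exact empirical mean encodes the entire histogram of outcomes, and that readout falls under Note 5.

**Theorem 5** (Formal statement of Theorem 2). *Put $\theta_\pm=\|O^\circ\|^2/Q_\pm$. For all $N,m\ge1$,*

$$
c\big[\Phi(\theta_-)+\operatorname{tail}(CN/d)\big]\le\mathcal E\le C\big[\Phi(\theta_+)+\operatorname{tail}(cN/d)\big].
$$

*The tail term in the lower bound persists with exact labels. The upper bound also holds for true empirical means.*

*Proof.* **Upper bound.** In Lemma 6, take $F=\|O^\circ\|^2I/d$ for Gaussian labels, or $F=(A^\circ)^2$ for empirical means. In both cases $\nu=\|O^\circ\|^2$. Choose

$$
k=\min\big\{\lfloor N/(C_0d)\rfloor,\ \#\{i:a_i^2>\theta_+\}\big\}.
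$$

Then $k\theta_+\le\Phi(\theta_+)$ and $\gamma_k^2=\operatorname{tail}(k)\le\Phi(\theta_+)+\operatorname{tail}(N/(C_0d))$. This proves the bound when $k\ge1$. When $k=0$, any output has squared error at most $4\operatorname{tail}(0)$, which suffices.

**Lower bound from the noise.** For $T\in\mathcal T_i$,

$$
[T,O]=(a_i-a_h)\big(\omega|h\rangle\langle i|+\bar\omega|i\rangle\langle h|\big),\qquad |a_i-a_h|\le2|a_i|.\tag{7}
$$

The Gaussian Fisher information and Lemma 1 give

$$
J_i=\frac{Nmd}{\|O^\circ\|^2}\sum_{T\in\mathcal T_i}\frac{\|[T,O]\|^2}{r_-(d^2-1)}\le\frac{16d^2a_i^2}{\theta_-}.
$$

Lemma 3 now gives $L_i\ge c\min\{a_i^2,\theta_-\}$ for $i\le d/4$. These indices account for at least a quarter of $\Phi(\theta_-)$.

**Lower bound from the number of states.** We give the learner side information after which Lemma 5 applies. For $\beta>0$, draw $A_0$ from the orbit with density $e^{-\beta\|A-A_0\|^2}/Z(\beta)$ relative to the invariant law. By invariance, $Z(\beta)$ does not depend on $A$. The law of $A$ given $A_0$ therefore has the same density, and

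$$
E(\beta):=\mathbb E\big[\|A-A_0\|^2\mid A_0\big]=-Z'(\beta)/Z(\beta).
$$

First apply Lemma 3 with $A_0$ as both the data and the estimator. By (7), the score is $4\beta(a_i-a_h)\operatorname{Re}(\omega\langle\phi_i|A_0|\phi_h\rangle)$. For $h\neq i$, replacing $A_0$ by $A_0-A$ does not change this matrix element. Hence $J_i\le64\beta^2a_i^2L_i$, and for $i\le d/4$,

$$
20L_i\big(1+64\beta^2a_i^2L_i/d^2\big)\ge a_i^2 .
$$

One of the two terms on the left is at least $a_i^2/2$, so $L_i\ge\frac1{51}\min\{a_i^2,d/\beta\}$. Summing gives

$$
E(\beta)\ge c_0\Phi(d/\beta),\qquad c_0=1/204.\tag{8}
$$

Put $x=N/(c_0d)$. We may assume $\operatorname{tail}(x)>0$, so that more than $x$ eigenvalues are nonzero. By (8), $\beta E(\beta)>N$ for all large $\beta$. This function is continuous and tends to zero as $\beta\to0$. We may therefore fix the largest $\beta$ with $\beta E(\beta)=N$, and we set $s^2=E(\beta)=N/\beta$.

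By (8), at most $x$ indices satisfy $a_i^2\ge d/\beta$. Using (8) again gives $s^2\ge c_0\operatorname{tail}(x)$.

For $\beta'>\beta$ we have $E(\beta')>N/\beta'$, and integration gives $Z(\beta')\le Z(\beta)(\beta/\beta')^N$. Let $G$ lie in the orbit, let $0<t<1$, and put $\beta'=\beta/t^2$. By Markov's inequality, the ball of radius $ts$ about $G$ has invariant probability at most $e^{\beta't^2s^2}Z(\beta')=e^NZ(\beta')$. The conditional density of $A$ is at most $1/Z(\beta)$, so

$$
\mathbb P\big(\|A-G\|\le ts\mid A_0\big)\le e^Nt^{2N}\le(3t)^{2N}.
$$

The final bound is trivial for $t\ge1$. Lemma 5 therefore applies conditionally on $A_0$, with $K=2N$. It gives $\mathcal E\ge cs^2\ge c\operatorname{tail}(x)$. Averaging the two lower bounds completes the proof. ∎

## 5. Tight NFL theorem for generic measurements (Theorem 3)

Here the learner chooses POVMs as in Lemma 4 and sees all outcomes, with their true statistics. The infimum defining $\mathcal E$ includes this choice.

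**Theorem 6** (Formal statement of Theorem 3). *For all $O,N,m$ and $\ell\ge2$, we have $\mathcal E\ge c\Psi_\ell(Q_-)$. If $m\le2dr_+$, then $\mathcal E\le C\Psi_\ell(Q_+)$.*

*Proof.* **Lower bound.** By Lemmas 3 and 4, every learner has error at least $c\sum_{i\le d/4}a_i^2/(1+Q_-x_i)$ for some $x\in\mathcal W_\ell$. Four consecutive copies of $\frac14(x_1,\dots,x_{d/4})$ form another element of $\mathcal W_\ell$. Since $|a_i|$ is nonincreasing, $\Psi_\ell(Q_-)$ is at most 16 times this sum.

**Choice of measurements.** Write $Q=Q_+$ and let $x$ attain $\Psi_\ell(Q)$. For $0\le b<n$, put $\alpha_b=|a_{2^b}|$, and let $\chi_b$ be the mean of $x_i$ over $2^{b-1}<i\le2^b$. These ranges are disjoint, each contains at least $2^{b-1}$ indices, and $|a_i|\ge\alpha_b$ on them. Together with convexity, this gives

$$
\sum_b2^b\chi_b\le2\ell,\qquad \sum_b\frac{2^b\alpha_b^2}{1+Q\chi_b}\le2\Psi_\ell(Q).\tag{9}
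$$

For each $b$ with $\alpha_b>0$, let $k_b$ be the largest power of two with $k_b\le2^b$ and $k_b\chi_b\le1$. Split $\{2^b,\dots,2^{b+1}-1\}$ into cells of size $k_b$. Every index outside the cells has $a_i=0$. For a cell $z$ at level $b$, put $\alpha_z=\alpha_b$ and

$$
M_z=\sum_{i\in z}\frac{a_i+2\alpha_b}{3\alpha_b}|i\rangle\langle i|,\qquad N_z=\lfloor Nk_b\chi_b/4\rfloor .
$$

The $M_z$ have disjoint supports, and their nonzero entries lie in $[\frac13,1]$. Each $N_z$ is at most $N$, and (9) gives $\sum_zN_z\le N\ell/2\le N(\ell-1)$.

Run cyclically through the training states, assigning $N_z$ consecutive states to each cell. Each state then serves at most $\ell-1$ cells. Measure its output with the corresponding $M_z$ and the complement of their sum.

**Estimation in one cell.** The frequency of outcome $z$ is a binomial label for $A_z=U^\dagger M_zU$. The assumption on $m$ gives $N\ge dQ/2$. If $Q\chi_b\ge16C_0$, it follows that

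$$
N_z\ge Nk_b\chi_b/8\ge C_0k_bd .
$$

Apply Lemma 6 to these $N_z$ labels, with observable $M_z$, $F=A_z$ and $\nu=k=k_b$. It gives an estimate $\hat A_z$ with mean squared error at most $Ck_b/(Q\chi_b)$. If $Q\chi_b<16C_0$, take $\hat A_z=0$, whose squared error is at most $k_b$. In both cases,

$$
\mathbb E\|\hat A_z-A_z\|^2\le\frac{Ck_b}{1+Q\chi_b}.\tag{10}
$$

**Combining the cells.** Output a unitary $V$ minimizing $\sum_z\alpha_z^2\|V^\dagger M_zV-\hat A_z\|^2$. For a diagonal Hermitian matrix $G$,

$$
\|U^\dagger GU-V^\dagger GV\|^2=\sum_{i,h}(G_{ii}-G_{hh})^2\,|(UV^\dagger)_{ih}|^2 .
$$

We also have

$$
(a_i-a_h)^2\le18\sum_z\alpha_z^2\big((M_z)_{ii}-(M_z)_{hh}\big)^2 .
$$

If $i$ and $h$ share a cell, this is immediate from the definition of $M_z$. Otherwise it follows from $(a_i-a_h)^2\le2a_i^2+2a_h^2$ and $|a_i|\le3\alpha_z(M_z)_{ii}$ for $i\in z$. Consequently,

$$
\|A-B\|^2\le18\sum_z\alpha_z^2\|A_z-V^\dagger M_zV\|^2\le72\sum_z\alpha_z^2\|A_z-\hat A_z\|^2 .
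$$

The last step uses the triangle inequality and the minimality of $V$. There are $2^b/k_b$ cells at level $b$, so (9) and (10) bound the expectation by $C\Psi_\ell(Q)$. ∎

## References

1. X. Wang, Y. Du, Z. Tu, Y. Luo, X. Yuan, D. Tao. Transition role of entangled data in quantum machine learning. arXiv:2306.03481.
2. K. Poland, K. Beer, T. J. Osborne. No free lunch for quantum machine learning. arXiv:2003.14103.
3. K. Sharma, M. Cerezo, Z. Holmes, L. Cincio, A. Sornborger, P. J. Coles. Reformulation of the no-free-lunch theorem for entangled datasets. *Phys. Rev. Lett.* 128, 070501 (2022).
4. H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, M. C. Caro. Learning quantum states and unitaries of bounded gate complexity. arXiv:2310.19882.
5. X. Wang, Y. Du, K. Liu, Y. Luo, B. Du, D. Tao. Separable power of classical and quantum learning protocols through the lens of no-free-lunch theorem. arXiv:2405.07226.
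6. J. Favre, A. Angrisani, Z. Holmes. Universal bounds for out-of-distribution unitary learning. arXiv:2610.03690.
7. A. Lowe, A. Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438.
8. J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Pauli measurements are not optimal for single-copy tomography. arXiv:2502.18170.
9. G. Huang, S. Li, D. Needell. Stable phase retrieval: optimal rates in Poisson and heavy-tailed models. arXiv:2510.00551.
10. E. J. Candès, Y. Plan. Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements. arXiv:1001.0339.
11. Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory* 58, 6241 (2012).
12. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59 (1995).
13. A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
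14. A. Jalal, S. Karmalkar, A. G. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. arXiv:2106.11438.
15. Yu. Baryshnikov. GUEs and queues. *Probab. Theory Relat. Fields* 119, 256 (2001). See also J. Leake, C. S. McSwiggen, N. K. Vishnoi, arXiv:2011.05417, Proposition 2.2.
16. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30, 307 (2007), Section 5.
17. W. Dai, Y. Liu, B. Rider. Quantization bounds on Grassmann manifolds and applications to MIMO communications. *IEEE Trans. Inf. Theory* 54, 1108 (2008).
18. G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22, 925 (2020).
19. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273 (2006).
20. A. Okounkov. Brunn–Minkowski inequality for multiplicities. *Invent. Math.* 125, 405 (1996).
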